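# Nonconvergence of derivative-free descent methods for monotone complementarity problems: arbitrary dynamics on the optimal face of a linear program

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a monotone and strictly feasible second-order cone complementarity problem (SOCCP), every accumulation point of the derivative-free descent method of Chen and Pan is a solution. We show that the iterates need not converge, even for a linear program, and that their motion along the solution set can approximate any prescribed flow. Let $P$ be a polytope of dimension at least two, let $\Gamma\subseteq P$ be compact and connected, and let $\varepsilon>0$. We construct a strictly feasible linear program whose solution set is a copy of $P$. From all but a fraction $\varepsilon$ of the starting points in a thin tube around this set, the accumulation points form a set within Hausdorff distance $\varepsilon$ of $\Gamma$. This holds for all step-sizes in $(0,1]$ that drive the merit function to zero without exceeding its initial value. The result covers the Fischer–Burmeister merit function, with or without the quartic term of Yamashita and Fukushima. It also covers every separable merit function that is homogeneous of degree two, is analytic and nondegenerate at strictly positive solutions, and gives descent directions for all monotone problems. For the Chen–Pan method with an arbitrary admissible extra term and arbitrary line search parameters, we obtain the same limit sets from an open set of starting points.

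*MSC:* 90C33; 90C05; 65K05; 34C29

*Keywords:* Complementarity; Merit function; Descent method; Nonconvergence; Averaging

## 1. Introduction

Let $\mathcal K\subset\mathbb R^n$ be a Cartesian product of second-order cones and let $F:\mathbb R^n\to\mathbb R^n$ be smooth. The second-order cone complementarity problem (SOCCP) asks for $\zeta$ with
$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle F(\zeta),\zeta\rangle=0. \tag{1}$$
If every factor is a half-line, then $\mathcal K=\mathbb R^n_+$ and (1) is the nonlinear complementarity problem (NCP). If, moreover, $F(x,\lambda)=(c-\bar A^T\lambda,\ \bar Ax-b)$, then $F$ is monotone and (1) is the optimality system of the linear program $\min\{\langle c,x\rangle:\bar Ax\ge b,\ x\ge0\}$. Our examples are all of this last kind, so we write the formulas for $\mathcal K=\mathbb R^n_+$. By a solution of a linear program we mean a primal–dual solution.

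A well-studied way to solve (1) is to minimize a merit function
$$f(\zeta)=\psi_0(\langle F(\zeta),\zeta\rangle)+\sum_{i=1}^n\psi(F_i(\zeta),\zeta_i), \tag{2}$$
where $\psi\ge0$ vanishes exactly at complementary pairs. The usual choice is the Fischer–Burmeister function [12],
$$\psi_{\rm FB}=\tfrac12\phi_{\rm FB}^2,\qquad \phi_{\rm FB}(y,w)=\sqrt{y^2+w^2}-y-w .$$
The extra term $\psi_0$ is either absent or is a smooth function with
$$\psi_0(s)=0\ \ (s\le0),\qquad \psi_0'(s)>0\ \ (s>0). \tag{3}$$
For $\psi=\psi_{\rm FB}$ and monotone $F$, the vector
$$d(\zeta)=-\psi_0'(\langle F(\zeta),\zeta\rangle)\,\zeta-\big(\partial_1\psi(F_i(\zeta),\zeta_i)\big)_{i=1}^n \tag{4}$$
is a descent direction for $f$, although it does not involve $\nabla F$. Methods of this type were developed for the NCP by Geiger and Kanzow [13], Luo and Tseng [20] and others [10,22]. Yamashita and Fukushima [25] treated semidefinite problems, with $\psi_0(s)=\frac14\max\{0,s\}^4$. Building on [11], Chen and Pan [9] treated the SOCCP. Their method uses $\psi_{\rm FB}$ and sets $\zeta^{k+1}=\zeta^k+t_kd(\zeta^k)$, where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that
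$$f(\zeta^k+t\,d(\zeta^k))\le(1-\sigma t^2)f(\zeta^k). \tag{5}$$
Here $\sigma\in(0,\frac12)$ and $\beta\in(0,1)$.

Under monotonicity and strict feasibility, [9] proves that all accumulation points are solutions. Convergence of the whole sequence is proved under strong monotonicity, which makes the solution unique. The linear rate obtained in [24] for a modified direction also assumes strong monotonicity. To our knowledge, convergence of the iterates in the monotone case has been neither proved nor refuted. There are good reasons to expect it. The extragradient method [17] converges to a single solution of every solvable monotone Lipschitz problem. Moreover, for a linear program and the usual $\psi_0$, the function $f$ is semialgebraic and (5) is a sufficient decrease condition. These are two of the main hypotheses of the Łojasiewicz-type convergence theorems [1,4].

In this paper we show that convergence fails, and that it fails in an essentially arbitrary way.

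- Any continuous vector field on a compact part of the interior of a polytope is followed, up to a prescribed error and a change of time, by the iterates for a suitable strictly feasible linear program (Proposition 3.1).
- If the polytope has dimension at least two, the set of accumulation points can be made close to any compact connected set of solutions, for most starting points in a thin tube around the solution set (Proposition 3.2). For instance, the iterates can return infinitely often to within $\varepsilon$ of every solution.

Both statements hold under Assumption 2.1, which allows a wide class of functions $\psi$ and requires $\psi_0$ to be sufficiently flat at zero. One linear program serves for all step-sizes in $(0,1]$ that keep $f$ below its initial value, so no line search of this kind restores convergence. In Section 4 we remove the flatness condition for the Chen–Pan method, with a smaller open set of starting points.

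Nonconvergence is known for other methods. The Newton-min algorithm can cycle away from the solution [6]. Several convex optimization methods have nonconvergent iterates on specially constructed smooth functions [7,8]. Replicator dynamics can approximate arbitrary flows in general matrix games [2], which need not be monotone. In our examples the problem is a linear program, the residual tends to zero, and the motion takes place along the solution set.

The proof uses averaging [23] in the form of perturbed test functions [18], approximation by ridge functions [19], and a pseudo-trajectory argument as in [5]. The idea that transversal oscillations produce a slow drift along a manifold of minimizers appears in other settings in [3,16]. What we add is the averaged system for (4) and a family of linear programs for which this system can be prescribed.

We use the following notation. The Euclidean norm is $\|\cdot\|$, and $d_H$ is the Hausdorff distance. Products, powers and absolute values of vectors are taken componentwise. We regard $\mathbb C^J$ as a real vector space, and $D_a\Phi[v]$ is the real derivative of $\Phi$ with respect to $a$ in the direction $v$. Throughout, $P\subset\mathbb R^N_+$ is a polytope with nonempty interior.

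## 2. Preliminaries

This section describes the merit functions and the linear programs that we use.

**Assumption 2.1.** (a) The function $\psi:\mathbb R^2\to\mathbb R_+$ is continuously differentiable, and it vanishes exactly when $y\ge0$, $w\ge0$, $yw=0$. There are $\gamma,\nu>0$ and $p\ge2$ such that
$$\partial_1\psi(y,w)=\gamma\big(y-\nu|y|^pw^{1-p}\big)+O(|y|^{p+1})\qquad(y\to0), \tag{6}$$
uniformly for $w$ in compact subsets of $(0,\infty)$.

(b) The function $\psi_0:\mathbb R\to\mathbb R_+$ is continuously differentiable, $\psi_0(0)=0$, and $\psi_0'(s)=O(|s|^{p+1})$ as $s\to0$.

Since $\phi_{\rm FB}(y,w)=-y+y^2/(2w)+O(y^4)$, the function $\psi_{\rm FB}$ satisfies (a) with $\gamma=1$, $\nu=\frac32$ and $p=2$. In that case (b) allows both $\psi_0\equiv0$ and the quartic choice of [25]. Similar expansions give (a) for the Kanzow–Kleinmichel family [15], and for the $p$-norm family of [10] when $p\ge2$. In fact, for homogeneous analytic functions, (6) is forced by the descent property.

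**Lemma 2.1.** *Let $\psi:\mathbb R^2\to\mathbb R_+$ be continuously differentiable, positively homogeneous of degree two, and zero exactly at complementary pairs. Suppose that $\theta(s):=\psi(s,1)$ is analytic near $0$ with $\theta''(0)>0$. Suppose also that, for $\psi_0\equiv0$, we have $\langle\nabla f(\zeta),d(\zeta)\rangle<0$ at every nonsolution of every monotone affine NCP. Then (6) holds with an even integer $p$.*

**Proof.** Take $n=1$, $F\equiv s\ne0$ and $\zeta=1$. By Euler's identity, the descent property reads
$$\partial_1\psi(s,1)\,\partial_2\psi(s,1)=\theta'(s)\big(2\theta(s)-s\theta'(s)\big)>0 .$$
Hence $\theta$ is not a quadratic. Since $\theta(0)=\theta'(0)=0$, we can write $\theta(s)=\frac\gamma2s^2-cs^{p+1}+O(s^{p+2})$ with $c\neq0$ and an integer $p\ge2$. The leading term of the product above is $\gamma c(p-1)s^{p+2}$, so $p$ is even and $c>0$. Now use $\partial_1\psi(y,w)=w\theta'(y/w)$. $\square$

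**Definition 2.1.** A *linear program over $P$* is given by the following data:

- an affine map $x(z)=x^0+Bz$ from $\mathbb R^N$ to $\mathbb R^{N+J}$ whose first $N$ components are $z$, such that $x(z)\ge0$ if and only if $z\in P$, and $x(z)>0$ on $\operatorname{int}P$;
- a matrix $A\in\mathbb R^{J\times(N+J)}$ whose rows are an orthonormal basis of $(\operatorname{range}B)^\perp$;
- a vector $\lambda^*>0$ in $\mathbb R^J$ and a number $\omega>0$.

The program is $\min\{\omega\langle A^T\lambda^*,x\rangle:\omega Ax\ge\omega Ax^0,\ x\ge0\}$. Thus
$$F(x,\lambda)=\omega\big(-A^T(\lambda-\lambda^*),\ A(x-x^0)\big).$$

**Lemma 2.2.** *A linear program over $P$ has the solution set $\{(x(z),\lambda^*):z\in P\}$. It is strictly feasible, that is, $\zeta>0$ and $F(\zeta)>0$ for some $\zeta$.*

**Proof.** Since $\lambda^*>0$, a feasible $x$ is optimal exactly when $Ax=Ax^0$, that is, when $x=x(z)$ with $z\in P$. Some optimal $x$ is positive, so complementary slackness gives $A^T\lambda=A^T\lambda^*$, and hence $\lambda=\lambda^*$, for every dual solution.

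As $P$ is bounded, $\operatorname{range}B$ contains no nonzero nonnegative vector. By Gordan's theorem, $A^Ty>0$ for some $y$. For $z\in\operatorname{int}P$ and small $s>0$, the point $(x(z)+sA^T\mathbf 1,\ \lambda^*-sy)$ is strictly feasible. $\square$

Every $\zeta=(x,\lambda)$ can be written uniquely as
$$x=x(z)+A^T\operatorname{Re}a,\qquad \lambda=\lambda^*+\operatorname{Im}a,\qquad z\in\mathbb R^N,\ a\in\mathbb C^J .$$
Here $z$ is the position along the solution set, $a$ is the normal displacement, and $\|F(\zeta)\|=\omega\|a\|$. We write
$$\mathcal T_\rho=\{\zeta: z\in P,\ \|a\|<\rho\}$$
for the tube of radius $\rho$ around the solution set.

The next lemma is a version of the ridge function theorem of [19], with the standard proof. Put $H(s)=s^p/(1+s^p)$ for $s>0$.

**Lemma 2.3.** *Let $Z\subseteq P$ be compact. The functions $H\circ\ell$, with $\ell$ affine and positive on $P$, span a dense subspace of $C(Z)$.*

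**Proof.** For $b>0$ and small $v$, the function $z\mapsto H(b+\langle v,z\rangle)$ is of this form. Its partial derivatives in $v$ at $v=0$ are uniform limits of difference quotients. So $H^{(|\alpha|)}(b)z^\alpha$ lies in the closed span for each multi-index $\alpha$. Since $H$ is not a polynomial, $b$ can be chosen with $H^{(|\alpha|)}(b)\ne0$. The closed span therefore contains all polynomials. $\square$

**Lemma 2.4** (Chen and Pan [9, Proposition 3.1]). *Let $\psi=\psi_{\rm FB}$, let $\psi_0$ satisfy (3), and let (1) be monotone and strictly feasible. Then every accumulation point of a sequence generated with the rule (5) solves (1).*

## 3. Main results

In this section Assumption 2.1 is in force. We leave the step-size rule open.

**Algorithm 3.1.**

(Step 0) Choose $\zeta^0$ and set $k:=0$.

(Step 1) Choose any $t_k\in(0,1]$.

(Step 2) Set $\zeta^{k+1}:=\zeta^k+t_kd(\zeta^k)$ and $k:=k+1$, and go to Step 1.

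A finite or infinite sequence obtained in this way is called a *run*. It is *below $\bar f$* if $f(\zeta^k)\le\bar f$ for all $k$. The rule (5) and the nonmonotone rule of [14] both give runs below $f(\zeta^0)$.

We first find the long-term behaviour for a linear program over $P$. To leading order, a step only rotates $a$. The term $|y|^pw^{1-p}$ in (6) is even in $y$, so it does not average out over a rotation, and it pushes $z$ away from the constraints. Its dependence on $w$ damps the rotation. The two effects have the same order, and they are described by
$$G(z,a)=A\big(|u|^pu\,x(z)^{-p}\big)+|a|^pa\,(\lambda^*)^{-p},$$
$$Y(z,a)=\frac{p+2}{p-1}(B^TB)^{-1}B^T\big(|u|^px(z)^{1-p}\big),$$
where $u=A^Ta$. For a function $\Phi(z,a)$ put
$$\mathcal L\Phi=\|a\|^{-p}\big(D_z\Phi[Y]-D_a\Phi[G]\big).$$
This operator does not depend on $\omega$.

Let $m_p$ be the mean of $|\sin\theta|^p$ over a period, and let $c_1=\nu m_p(p-1)/(p+2)$. For a run with coordinates $(z^k,a^k)$, define
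$$r_k=\|a^k\|,\qquad h_k=\gamma\omega t_k,\qquad \tau_0=0,\qquad \tau_{k+1}=\tau_k+c_1h_k\omega^{p-1}r_k^p .$$
We call a set of pairs $(z,a)$ *invariant* if it is preserved by $a\mapsto ca$ for all $c\in\mathbb C\setminus\{0\}$.

**Lemma 3.1.** *Fix $x(\cdot)$, $A$ and $\lambda^*$. Let $\mathcal O\subseteq\operatorname{int}P\times(\mathbb C^J\setminus\{0\})$ be open and invariant. Let $\Phi$ be a smooth real function on $\mathcal O$ with $\Phi(z,ca)=\Phi(z,a)+\kappa\log|c|$ for a constant $\kappa$. Let $\mathcal D\subset\mathcal O$ be invariant, with $\mathcal D\cap\{\|a\|=1\}$ compact. Then there is a constant $C$ such that the following holds for all sufficiently small $\omega$ and all runs.*

*Suppose that $(z^j,a^j)\in\mathcal D$ and $r_j\le\omega$ for $k\le j<k'$. Then, for these $j$, we have $r_j/2\le r_{j+1}\le2r_j$ and $\|z^{j+1}-z^j\|\le C\omega$. Moreover,*
$$\Big|\Phi(z^{k'},a^{k'})-\Phi(z^k,a^k)-\sum_{j=k}^{k'-1}\Big[(\tau_{j+1}-\tau_j)\mathcal L\Phi(z^j,a^j)+\frac\kappa2\log(1+h_j^2)\Big]\Big|\le C\omega(1+\tau_{k'}-\tau_k). \tag{7}$$

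**Proof.** All constants below are independent of $\omega$ and of the step-sizes. We assume $\omega\le\min\{\frac12,\frac1\gamma\}$, so that $h_j\le1$. We drop the index $j$ and mark the next iterate by $+$.

(i) *Expansion of one step.* We have $F=\omega(-\operatorname{Im}u,\operatorname{Re}a)$ and $\langle F,\zeta\rangle=O(\omega r)$. Assumption 2.1 gives
$$x^+=x+h\operatorname{Im}u+h\nu\omega^{p-1}|\operatorname{Im}u|^px^{1-p}+O(h\omega^pr^{p+1}),$$
$$\lambda^+=\lambda-h\operatorname{Re}a+h\nu\omega^{p-1}|\operatorname{Re}a|^p\lambda^{1-p}+O(h\omega^pr^{p+1}).$$
Substitute $x=x(z)+\operatorname{Re}u$ and $\lambda=\lambda^*+\operatorname{Im}a$. Using $AA^T=I$, $AB=0$ and $r\le\omega$, we obtain
$$\begin{aligned}a^+&=(1-ih)a+h\omega^{p-1}\big[R_0+R_1+O(\omega r^{p+1})\big],\\ z^+&=z+h\omega^{p-1}\big[S+O(\omega r^p)\big],\end{aligned} \tag{8}$$
where
$$\begin{aligned}
R_0&=\nu\big[A\big(|\operatorname{Im}u|^px(z)^{1-p}\big)+i|\operatorname{Re}a|^p(\lambda^*)^{1-p}\big],\\
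R_1&=-\nu(p-1)\big[A\big(|\operatorname{Im}u|^p\operatorname{Re}u\;x(z)^{-p}\big)+i|\operatorname{Re}a|^p\operatorname{Im}a\,(\lambda^*)^{-p}\big],\\
S&=\nu(B^TB)^{-1}B^T\big(|\operatorname{Im}u|^px(z)^{1-p}\big).
\end{aligned}$$
The bounds on $r_{j+1}$ and $z^{j+1}$ follow. Also, after $a$ is normalized, all the segments used below stay in a fixed compact subset of $\mathcal O$.

Expand $\Phi$ around $(z,(1-ih)a)$. Each derivative in $a$ contributes a factor $O(1/r)$, and $D_a\Phi(z,(1-ih)a)=D_a\Phi(z,a)+O(h/r)$. Hence
$$\Phi^+-\Phi=\frac\kappa2\log(1+h^2)+h\omega^{p-1}\big[g_0+g_1+O(\omega r^p+hr^{p-1})\big], \tag{9}$$
where $g_0=D_a\Phi[R_0]$ and $g_1=D_a\Phi[R_1]+D_z\Phi[S]$. Both functions are $C^2$, because $p\ge2$. They are positively homogeneous in $a$, of degrees $p-1$ and $p$.

(ii) *Averages.* Let $\bar g(z,a)$ be the mean of $g(z,e^{-i\theta}a)$ over $\theta\in[0,2\pi]$. The function $g_0$ is odd in $a$, so $\bar g_0=0$.

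Integration by parts shows that $|\sin\theta|^p\cos^2\theta$ has mean $m_p/(p+2)$. Therefore, for $c\in\mathbb C$, both
$$e^{i\theta}|\operatorname{Im}(e^{-i\theta}c)|^p\operatorname{Re}(e^{-i\theta}c)\quad\text{and}\quad ie^{i\theta}|\operatorname{Re}(e^{-i\theta}c)|^p\operatorname{Im}(e^{-i\theta}c)$$
have mean $m_p|c|^pc/(p+2)$. It follows that $e^{i\theta}R_1(z,e^{-i\theta}a)$ has mean $-c_1G$. Similarly, $\bar S=c_1Y$. Since $D_a\Phi(z,e^{-i\theta}a)[v]=D_a\Phi(z,a)[e^{i\theta}v]$, we conclude that
$$\bar g_1=c_1r^p\mathcal L\Phi .$$

(iii) *Removal of the oscillation.* Put $g=g_0+g_1-\bar g_1$ and
$$\chi(z,a)=\frac1{2\pi}\int_0^{2\pi}\theta\,g(z,e^{-i\theta}a)\,d\theta .$$
Since $\bar g=0$, integration by parts gives $D_a\chi[-ia]=g$. The function $\chi$ is a sum of $C^2$ functions that are homogeneous in $a$ of degrees $p-1$ and $p$. By (8) and $r^{2p-2}\le r^p$,
$$\chi^+-\chi=hg+O(h\omega r^p+h^2r^{p-1}).$$
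Combining this with (9), we find that one step changes $\Phi-\omega^{p-1}\chi$ by
$$(\tau^+-\tau)\mathcal L\Phi+\frac\kappa2\log(1+h^2)+O\big(\omega(\tau^+-\tau)+\omega h^2r^{p-1}\big). \tag{10}$$

(iv) *Summation.* By (8), $r^+=r\sqrt{1+h^2}+O(h\omega^{p-1}r^p)$. Hence
$$(r^+)^{p-1}\ge r^{p-1}(1+h^2/3)-C(\tau^+-\tau).$$
Summing this inequality and using $r_{k'}\le1$ gives
$$\sum_{j=k}^{k'-1}h_j^2r_j^{p-1}\le C(1+\tau_{k'}-\tau_k).$$
Now sum (10). The boundary terms $\omega^{p-1}\chi$ are $O(\omega)$, and (7) follows. $\square$

Next we choose the data so that the averaged system follows a given field. Let $v_1,\dots,v_m\in\mathbb R^N$. Let $\ell_1,\dots,\ell_m$ be affine functions that are positive on $\operatorname{int}P$ and satisfy $P=\{z:\ell_j(z)\ge0\text{ for all }j\}$. Put
$$H_j=H\circ\ell_j,\qquad \tilde X=\sum_{j=1}^mH_jv_j .$$

Let $J=4m$, and let $\delta,\mu>0$ be small. The vector $x(z)$ consists of $z$ followed by the $m$ blocks
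$$\big(\delta^{1+p/2}\ell_j(z),\ \ \delta^{1+p/2}\ell_j(z),\ \ 1+\delta\langle v_j,z\rangle,\ \ 1+\delta\langle v_j,z\rangle\big). \tag{11}$$
For $j\le m$, the $j$th row of $A$ vanishes outside the $j$th block, and on that block it equals
$$(2+2\delta^p)^{-1/2}\big(\delta^{p/2},\ -\delta^{p/2},\ 1,\ -1\big).$$
These rows are orthonormal and orthogonal to $\operatorname{range}B$. We complete them to an orthonormal basis of $(\operatorname{range}B)^\perp$ in any way. Finally, $\lambda_j^*=1/\delta$ for $j\le m$, and $\lambda^*_j=\mu$ for $j>m$. For small $\delta$ and any $\omega>0$, this is a linear program over $P$.

In this construction, the first two entries of (11) set the damping of the oscillator $a_j$. The last two turn its energy into a push in the direction $v_j$. The small multiplier $\mu$ suppresses the other oscillators. To make this precise, define
$$E_j=\frac{|a_j|^2}{\|a\|^2},\qquad E_0=\sum_{j>m}E_j,\qquad \Lambda=\sum_{j\le m}H_j^{2/p},\qquad \pi_j=\frac{H_j^{2/p}}{\Lambda},$$
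$$W(z,a)=\sum_{j\le m}\pi_j(z)\log\frac{\pi_j(z)}{E_j}.$$
The function $W$ is smooth where $z\in\operatorname{int}P$ and $a_1\cdots a_m\ne0$. It is nonnegative by Jensen's inequality.

**Lemma 3.2.** *Let $Z\subset\operatorname{int}P$ be compact, let $W_0\ge1$, and put $\mathcal D=\{(z,a):z\in Z,\ W\le W_0+1\}$. There is a constant $C$, independent of $\delta$ and $\mu$, with the following property. For every small $\delta$ there are $\mu>0$ and a function $V\ge0$ on $\mathcal D$ such that*
$$W\le CV,\qquad \mathcal LW\le-V+C\delta,\qquad \big\|\mathcal Lz-c_2\delta\Lambda^{-p/2}\tilde X\big\|\le C\sqrt\delta\,(\delta+V), \tag{12}$$
*where $c_2=2^{1-p/2}(p+2)/(p-1)$.*

**Proof.** By homogeneity we may take $\|a\|=1$. The constants $c$, $C$ and those in $O(\cdot)$ do not depend on $\delta$ or $\mu$. The constants $C_\delta$ and those in $O_\delta(\cdot)$ may depend on $\delta$, but not on $\mu$. On $\mathcal D$, the numbers $H_j$, $\pi_j$ and $E_j$ with $1\le j\le m$ are bounded below by some $c>0$.

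Direct substitution gives $B^TB=I+O(\delta^2)$ and, for $j\le m$,
$$\sum_l|A_{jl}|^{p+2}x_l(z)^{-p}+(\lambda_j^*)^{-p}=\frac{2^{-p/2}}{H_j}+O(\delta),$$
$$\sum_l|A_{jl}|^px_l(z)^{1-p}\nabla x_l=2^{1-p/2}\delta v_j+O(\delta^2).$$
The first $m$ rows of $A$ have disjoint supports. The other rows contribute a vector of norm $\sqrt{E_0}$ to $u$. Therefore
$$\begin{aligned}
G_j&=2^{-p/2}H_j^{-1}E_j^{p/2}a_j+O(\delta)+O_\delta(\sqrt{E_0})&&(j\le m),\\
G_j&=\mu^{-p}E_j^{p/2}a_j+O_\delta(1)&&(j>m),\\
Y&=c_2\delta\sum_{j\le m}E_j^{p/2}v_j+O(\delta^2)+O_\delta(\sqrt{E_0}).
\end{aligned} \tag{13}$$

For $j\le m$ we have
$$\mathcal L\log E_j=-2\operatorname{Re}(G_j/a_j)+2\operatorname{Re}\sum_l\bar a_lG_l .$$
Also, $\sum_j\pi_j=1$ and $D_zW=O(1)$. Hence (13) gives
$$\mathcal LW=-2^{1-p/2}\sum_{j\le m}(E_j-\pi_j)\frac{E_j^{p/2}}{H_j}-2\mu^{-p}\sum_{j>m}E_j^{1+p/2}+O(\delta)+O_\delta(\sqrt{E_0}).$$
Put $\Delta^2=\sum_{j\le m}(E_j-\pi_j)^2$. The quotient $\pi_j^{p/2}/H_j=\Lambda^{-p/2}$ does not depend on $j$, and $\sum_{j\le m}(E_j-\pi_j)=-E_0$. So the first sum equals
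$$\sum_{j\le m}(E_j-\pi_j)\frac{E_j^{p/2}-\pi_j^{p/2}}{H_j}-\Lambda^{-p/2}E_0\ \ge\ c\Delta^2-CE_0 .$$
By the power mean inequality, the second sum is at least $J^{-p/2}E_0^{1+p/2}$. Thus
$$\mathcal LW\le-c\Delta^2+C\delta+C_\delta\sqrt{E_0}-2\mu^{-p}J^{-p/2}E_0^{1+p/2}. \tag{14}$$
Since $\sum_j\pi_j^{p/2}v_j=\Lambda^{-p/2}\tilde X$, (13) also gives
$$\big\|Y-c_2\delta\Lambda^{-p/2}\tilde X\big\|\le C\delta\Delta+C\delta^2+C_\delta\sqrt{E_0}. \tag{15}$$

Let $K=\max\{1,C_\delta/\sqrt\delta\}$ and $V=c\Delta^2+K\sqrt{E_0}$. Choose $\mu$ so small that
$$(C_\delta+K)\sqrt e\le\delta+2\mu^{-p}J^{-p/2}e^{1+p/2}\qquad\text{for all }e\in[0,1].$$
Then (14) gives the second inequality in (12). The third follows from (15) and $\Delta\le\sqrt\delta+\Delta^2/\sqrt\delta$. Finally, $\log s\le s-1$ gives
$$W\le\sum_{j\le m}\frac{(\pi_j-E_j)^2}{E_j}+E_0\le CV. \qquad\square$$

We can now show that the iterates follow an arbitrary vector field.

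**Proposition 3.1.** *Suppose that Assumption 2.1 holds. Let $Z\subset\operatorname{int}P$ be compact, let $X:Z\to\mathbb R^N$ be continuous, and let $\varepsilon\in(0,1)$. Then there exist*

- *a linear program over $P$,*
- *numbers $\bar f,\rho>0$ such that $f\le\bar f$ on $\mathcal T_\rho$, and*
- *an open cone $\mathcal C\subset\mathbb C^J\setminus\{0\}$ that contains at least the fraction $1-\varepsilon$ of the unit ball,*

*with the following properties. Consider any run below $\bar f$ with $z^0\in Z$, $a^0\in\mathcal C$ and $r_0<\rho$. Let $\bar k$ be the first index with $z^k\notin Z$. If there is no such index, let $\bar k\le\infty$ be the length of the run.*

(a) *For $k\le\bar k$ we have $0<r_k\le\omega/2$ and $f(\zeta^k)\ge\gamma\omega^2r_k^2/4$.*

(b) *There are times $0=s_0<s_1<\cdots$ with $s_{k+1}-s_k\le\varepsilon$ such that, for $k<k'\le\bar k$,*
$$\Big\|z^{k'}-z^k-\sum_{j=k}^{k'-1}(s_{j+1}-s_j)X(z^j)\Big\|\le\varepsilon(1+s_{k'}-s_k). \tag{16}$$

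(c) *If $\bar k=\infty$ and $\inf_kf(\zeta^k)=0$, then $s_k\to\infty$.*

**Proof.** We proceed in four steps.

(i) *Choice of the data.* By Lemma 2.3 there are $\ell_j$ and $v_j$ with $\|X-\tilde X\|\le\varepsilon/2$ on $Z$. We add the facet-defining functions of $P$ to the list, with $v_j=0$.

Choose $\theta\in(0,1/e)$ so small that $\mathcal C=\{a\ne0:E_j>\theta\text{ for }1\le j\le m\}$ contains the fraction $1-\varepsilon$ of the unit ball. Put $W_0=\log(1/\theta)$, so that $W\le W_0$ on $Z\times\mathcal C$.

Take $\delta$ small, as specified below, and take $\mu$ and $\mathcal D$ from Lemma 3.2. In this proof, $C$ denotes constants that are independent of $\delta$, $\mu$ and $\omega$. We apply Lemma 3.1 to $W$, to the components of $z$, and to $\log\|a\|$. Note that $\tau_{k+1}-\tau_k\le c_1\gamma\omega^{2p}$ when $r_k\le\omega$. Hence we can take $\omega$ so small that:

- the error in (7) is at most $\delta^2(1+\tau_{k'}-\tau_k)$ for $W$, for the vector $z$, and for $\log\|a\|$;
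- one step from a point of $\mathcal D$ with $r\le\omega$ changes $W$ by at most $\frac12$;
- $f\ge\gamma\omega^2r^2/4$ whenever $r\le\omega$ and $z$ lies in $Z$ or is reached by such a step.

The last condition follows by integrating (6), since $\|F\|=\omega r$ and $\psi_0\ge0$. Put $\bar f=\gamma\omega^4/16$. As $f$ is continuous and vanishes on the solution set, there is $\rho\le\omega/2$ with $f\le\bar f$ on $\mathcal T_\rho$.

(ii) *The run stays in the region of validity.* Write $W^k=W(z^k,a^k)$. We claim that $0<r_k\le\omega/2$ and $W^k\le W_0+1$ for all $k\le\bar k$. Suppose that this holds for all indices less than $k'\le\bar k$. Lemma 3.1 gives $0<r_{k'}\le\omega$. Then $\gamma\omega^2r_{k'}^2/4\le\bar f$, so $r_{k'}\le\omega/2$.

Suppose that $W^{k'}>W_0+1$, and let $k<k'$ be the last index with $W^k\le W_0$. At the indices strictly between $k$ and $k'$ we have $W>1$. There (12) gives $\mathcal LW\le-1/C+C\delta\le-\delta$, provided that $\delta$ is small. With $T=\tau_{k'}-\tau_{k+1}$, (7) yields
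$$W^{k'}\le W^{k+1}-\delta T+\delta^2(1+T)\le W_0+\tfrac12+\delta^2<W_0+1 .$$
This contradiction proves the claim, and with it (a).

(iii) *The motion of $z$.* Define
$$s_{j+1}-s_j=c_2\delta\Lambda(z^j)^{-p/2}(\tau_{j+1}-\tau_j).$$
These increments are at most $\varepsilon$ if $\omega$ is small. Let $k<k'\le\bar k$ and $T=\tau_{k'}-\tau_k$. Then $\delta T\le C(s_{k'}-s_k)$.

Apply (7) to $W$, and use (12) together with $W^{k'}\ge0$. This gives
$$\sum_{j=k}^{k'-1}(\tau_{j+1}-\tau_j)V(z^j,a^j)\le W_0+1+C\delta T+\delta^2(1+T)\le C(1+\delta T).$$
Now apply (7) to $z$ and use the last inequality in (12). We obtain
$$\Big\|z^{k'}-z^k-\sum_{j=k}^{k'-1}(s_{j+1}-s_j)\tilde X(z^j)\Big\|\le C\sqrt\delta\,(1+\delta T)\le C\sqrt\delta\,(1+s_{k'}-s_k).$$
If $C\sqrt\delta\le\varepsilon/2$, this implies (16).

(iv) *The time is unbounded.* The function $\mathcal L\log\|a\|$ is bounded on $\mathcal D$. So (7), with $\kappa=1$, gives
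$$\log r_k\ge\log r_0-C'(1+\tau_k)$$
for some constant $C'$. If $\inf_kf(\zeta^k)=0$, then $\inf_kr_k=0$ by (a). Hence $\tau_k\to\infty$, and so $s_k\to\infty$. $\square$

Choosing a field with an attracting cycle gives our main result.

**Proposition 3.2.** *Suppose that Assumption 2.1 holds and $N\ge2$. Let $\Gamma\subseteq P$ be nonempty, compact and connected, and let $\varepsilon\in(0,1)$. Then there exist a linear program over $P$, numbers $\bar f,\rho>0$ with $f\le\bar f$ on $\mathcal T_\rho$, and an open set $\mathcal U\subset\mathcal T_\rho$ with*
$$\operatorname{vol}\mathcal U\ge(1-\varepsilon)\operatorname{vol}\mathcal T_\rho,$$
*such that every run below $\bar f$ that starts in $\mathcal U$ has the following properties.*

(a) *No iterate is a solution.*

(b) *If $f(\zeta^k)\to0$, then the set of accumulation points is $\{(x(z),\lambda^*):z\in\Gamma'\}$, where $d_H(\Gamma',\Gamma)\le\varepsilon$.*

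*In particular, if $\operatorname{diam}\Gamma>2\varepsilon$, then no such run converges to a solution.*

**Proof.** (i) *A field with a cycle near $\Gamma$.* On $\mathbb R^N=\mathbb C\times\mathbb R^{N-2}$ consider the system
$$\dot y=(1-|y|^2+i)y,\qquad \dot w=-w .$$
The circle $C_0=\{|y|=1,\ w=0\}$ attracts every compact subset of $\{y\neq0\}$ uniformly, and $\arg y$ increases at unit speed.

The set $U=\{z\in\operatorname{int}P:\operatorname{dist}(z,\Gamma)<\varepsilon/2\}$ is open. It is connected, because $\Gamma$ is connected and $P$ is convex. It contains a finite set that is within $\varepsilon/2$ of every point of $\Gamma$.

Take a diffeomorphism $\Psi:\mathbb R^N\to\operatorname{int}P$. After composing it with an affine contraction, we may assume that $\Psi(C_0)\subset U$. The compactly supported diffeomorphisms of a connected manifold of dimension at least two act $q$-transitively for every $q$ [21]. Applying this to $U$, we may also assume that $C_1:=\Psi(C_0)$ contains the finite set above. Then $d_H(C_1,\Gamma)\le\varepsilon/2$.

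Let $X$ be the image of the system under $\Psi$, and let $\varphi_s$ be its flow. The basin of $C_1$ is open and has full measure in $P$. Choose an open set $O\supset C_1$ whose closure is a compact subset of the basin, with $\operatorname{vol}O\ge(1-\varepsilon/2)\operatorname{vol}P$. Choose $\eta\in(0,\varepsilon/2]$ so that $O$ contains the $\eta$-neighbourhood of $C_1$. Then choose $T\ge1$ so that
$$d_H\big(\{\varphi_s(z):T\le s\le3T\},\ C_1\big)\le\eta/3\qquad\text{for all }z\in\bar O. \tag{17}$$
Finally, choose $\eta'\in(0,\eta/3]$ and a compact convex set $Z\subset\operatorname{int}P$ that contains the closed $\eta'$-neighbourhood of $\{\varphi_s(z):z\in\bar O,\ 0\le s\le3T\}$.

(ii) *The run follows the cycle.* Apply Proposition 3.1 to $Z$ and $X$ with a small tolerance $\varepsilon'\le\varepsilon/2$. Put
$$\mathcal U=\{\zeta:z\in O,\ a\in\mathcal C,\ \|a\|<\rho\}.$$
The volume bound holds because $(z,a)$ are affine coordinates.

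Let $L$ be a Lipschitz constant of $X$ on $Z$. Suppose that $z^k\in O$ for some $k\le\bar k$, and put $e_j=\|z^j-\varphi_{s_j-s_k}(z^k)\|$. For $k'\le\bar k$ with $s_{k'}-s_k\le3T$, (16) gives
$$e_{k'}\le C\varepsilon'(1+T)+L\sum_{j=k}^{k'-1}(s_{j+1}-s_j)e_j ,$$
where $C$ depends only on $X$ and $Z$. By Gronwall's inequality, $e_{k'}\le C\varepsilon'(1+T)e^{3LT}$. This is at most $\eta'$ if $\varepsilon'$ is small. In particular, $z^{k'}\in Z$, so the run does not leave $Z$ during this period.

If there is an index $k'$ with $s_{k'}-s_k\ge T$, take the first one. By (17), $z^{k'}$ is within $2\eta/3$ of $C_1$. Hence $z^{k'}\in O$, and the argument can be restarted from $k'$. Thus the run never leaves $Z$, and (a) follows from Proposition 3.1(a).

(iii) *The accumulation points.* Suppose that $f(\zeta^k)\to0$. Then $r_k\to0$ and $s_k\to\infty$ by Proposition 3.1. Let $0=k_0<k_1<\cdots$ be the restarting indices. The windows $[s_{k_i}+T,\ s_{k_i}+3T]$ cover $[T,\infty)$.

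By (17), every $z^j$ with $s_j$ in such a window is within $2\eta/3$ of $C_1$. Conversely, since $s_{j+1}-s_j\le\varepsilon'$, every point of $C_1$ is within $\eta$ of some $z^j$ from each window, provided that $\varepsilon'$ is small. Therefore the set $\Gamma'$ of accumulation points of $\{z^k\}$ satisfies $d_H(\Gamma',C_1)\le\eta$, and so $d_H(\Gamma',\Gamma)\le\varepsilon$. As $r_k\to0$, this proves (b).

A run that converges to a solution has $f(\zeta^k)\to0$ and a one-point set $\Gamma'$. This is impossible when $\operatorname{diam}\Gamma>2\varepsilon$. $\square$

**Remark 3.1.** For $\psi_{\rm FB}$ with the quartic $\psi_0$ of [25], the Chen–Pan iterates from $\mathcal U$ form a bounded run below $\bar f$. Lemma 2.4 then gives $f(\zeta^k)\to0$. So conclusion (b) holds for all $\sigma$ and $\beta$, with the same linear program. Since $B^TB=I+O(\delta^2)$, distances in $P$ and in the solution set nearly agree. Taking $\Gamma=P$, we see that the iterates can return infinitely often to within a prescribed distance of every solution.

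**Remark 3.2.** The proof shows that every run in Proposition 3.2, finite or not, satisfies $z^k\in Z$ and $r_k\le\omega/2$. There $d(\zeta^k)=O(\omega^2)$. So, for small $\omega$, all the segments $[\zeta^k,\zeta^k+d(\zeta^k)]$ lie in one compact subset of $\operatorname{int}\mathbb R^n_+$.

## 4. The Chen–Pan method with an arbitrary $\psi_0$

Condition (3) also allows functions that violate Assumption 2.1(b). An example is $\psi_0(s)=\frac12\max\{0,s\}^2$, which is used in the experiments of [9]. We treat these by adding one variable that keeps $\langle F(\zeta),\zeta\rangle$ negative.

**Proposition 4.1.** *Let $\psi=\psi_{\rm FB}$, let $\psi_0$ satisfy (3), and let $\sigma\in(0,\frac12)$ and $\beta\in(0,1)$. Let $P$, $\Gamma$ and $\varepsilon$ be as in Proposition 3.2, with $N\ge2$. Then there is a strictly feasible linear program whose solution set is mapped bijectively onto $P$ by its first $N$ coordinates, and there is a nonempty open set of starting points, with the following property. The method (4)–(5) generates an infinite sequence whose accumulation points are solutions, and their image $\Gamma'\subseteq P$ satisfies $d_H(\Gamma',\Gamma)\le\varepsilon$.*

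**Proof.** Apply Proposition 3.2 to $\psi_{\rm FB}$ with no extra term. Let $F$, $f$, $d$, $\bar f$ and $\mathcal U$ refer to the resulting program. Add a primal variable $x_0$ that has cost $Q\ge1$ and occurs in no constraint other than $x_0\ge0$. The new program is strictly feasible, and its solutions are the old ones with $x_0=0$. Its merit function is
$$\hat f(\zeta,x_0)=\psi_0\big(\langle F(\zeta),\zeta\rangle+Qx_0\big)+f(\zeta)+\psi_{\rm FB}(Q,x_0).$$

(i) *Estimates.* The Jacobian of $F$ is skew-symmetric, and $\partial_1\phi_{\rm FB}\,\partial_2\phi_{\rm FB}=\phi_{\rm FB}^2/(2(y^2+w^2))$. Hence
$$\langle\nabla f(\zeta),d(\zeta)\rangle=-\sum_i\frac{\phi_{\rm FB}(F_i(\zeta),\zeta_i)^4}{2(F_i(\zeta)^2+\zeta_i^2)} .$$
By Proposition 3.1(a), $\|F(\zeta)\|$ and $\|d(\zeta)\|$ are $O(\sqrt{f(\zeta)})$ along the runs of Proposition 3.2. The function $f$ is $C^2$ near the compact set of Remark 3.2. So there is $K\ge1$, independent of $Q$, such that at every iterate $\zeta$ of these runs and for all $t\in[0,1]$,
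$$\begin{aligned}|\langle F(\zeta+td),\zeta+td\rangle|&\le K\sqrt{f(\zeta)},\\ f(\zeta+td)&\le f(\zeta)-tf(\zeta)^2/K+Kt^2f(\zeta).\end{aligned} \tag{18}$$

Write $x_0=-\xi$ with $0<\xi\le\frac12$. Then $\psi_{\rm FB}(Q,-\xi)$ is increasing in $\xi$, and
$$\psi_{\rm FB}(Q,-\xi)\le\tfrac98\xi^2,\qquad -\xi^3/Q^2\le\partial_1\psi_{\rm FB}(Q,-\xi)<0. \tag{19}$$
Fix $Q>6K$ with $Q^2\ge2K(K+1)/(\sigma\beta)$. As starting points take all $(\zeta^0,-\xi_0)$ with
$$\zeta^0\in\mathcal U,\qquad 0<\xi_0<\tfrac12,\qquad f(\zeta^0)<\xi_0^2<\bar f/3 .$$
This set is open. It is nonempty because $\mathcal U$ contains points arbitrarily close to the solution set. At these points $\langle F(\zeta^0),\zeta^0\rangle-Q\xi_0<0$ by (18), so $\hat f\le3\xi_0^2<\bar f$.

(ii) *The term $\psi_0$ is never active.* We prove by induction that $\zeta^0,\dots,\zeta^k$ is a run of the old program below $\bar f$, that $0<\xi_k\le\xi_0$, and that $R_k:=\hat f_k/\xi_k^2\le8$. Here $\hat f_k$ is the value of $\hat f$ at the $k$th iterate.

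By (18), the argument of $\psi_0$ at the current point is at most $\sqrt8K\xi_k-Q\xi_k<0$. Hence the search direction is $(d(\zeta^k),-\partial_1\psi_{\rm FB}(Q,-\xi_k))$. By (19), a trial step $t\in(0,1]$ replaces $\xi_k$ by a number in $[\xi_k(1-t\xi_k^2/Q^2),\ \xi_k)$. So the argument of $\psi_0$ is at most $\sqrt8K\xi_k-Q\xi_k/2<0$ at every trial point as well.

The line search is finite by (18), since $f(\zeta^k)>0$. By (5), $f(\zeta^{k+1})\le\hat f_{k+1}\le\hat f_0<\bar f$, and
$$R_{k+1}\le R_k\,\frac{1-\sigma t_k^2}{(1-t_k\xi_k^2/Q^2)^2}. \tag{20}$$
If $R_k\le4$, then (20) gives $R_{k+1}\le4\cdot\frac{16}9<8$.

If $R_k>4$, then $f(\zeta^k)\ge\hat f_k/2$ by (19). By (18), the value of $\hat f$ at a trial point is then at most
$$\hat f_k-t\hat f_k^2/(4K)+Kt^2\hat f_k .$$
So the test (5) is passed whenever $t\le\hat f_k/(4K(K+1))$. It follows that $t_k\ge\beta\xi_k^2/(K(K+1))$. The choice of $Q$ gives $\sigma t_k^2\ge2t_k\xi_k^2/Q^2$, and (20) yields $R_{k+1}\le R_k$. This completes the induction.

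(iii) *Conclusion.* No iterate is a solution, so the sequence is infinite. It is bounded, and $\hat f_k$ decreases. By Lemma 2.4, $\hat f_k\to0$. Hence $\xi_k\to0$ and $f(\zeta^k)\to0$, and Proposition 3.2(b) applies to $\{\zeta^k\}$. $\square$

## 5. Final Remarks

We have shown that Lemma 2.4 cannot be strengthened to convergence of the iterates, even for linear programs. Under Assumption 2.1, the cause is the direction (4) and not the line search. In our examples with $\psi_{\rm FB}$ and $\psi_0\equiv0$, the slope $\langle\nabla f,d\rangle$ has order $f^2$, whereas $\|\nabla f\|\,\|d\|$ has order $f$. So the angle condition of [1] fails, which is why the Łojasiewicz argument does not apply.

The examples carry over to second-order cones of higher dimension. Replace each half-line by such a cone. Let $F$ act as before on the first components of the blocks and as the identity on the other components. The new problem is monotone and strictly feasible. By rotational symmetry, the Chen–Pan method started on the axes of the cones stays on them and reproduces the sequence of Proposition 4.1.

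The results have some limits. The parameters $\delta$, $\mu$ and $\omega$ are very small, and we make no claim about behaviour on typical problems over a practical number of iterations. The vector field is reproduced only up to a prescribed error. We do not treat directions that mix $\partial_1\psi$ with $\partial_2\psi$, such as the one in [24].

Two questions seem worth further study. The first is whether the iterates always converge for the symmetric affine problems tested in [9], whose matrices have no nonzero imaginary eigenvalues to drive the oscillation used here. The second is whether nonconvergence can occur for an affine problem over a single second-order cone.

## References

[1] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005) 531–547.

[2] G.P. Andrade, R. Frongillo, G. Piliouras, Learning in matrix games can be arbitrarily complex, in: Proceedings of the 34th Conference on Learning Theory, 2021.

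[3] S. Arora, Z. Li, A. Panigrahi, Understanding gradient descent on the edge of stability in deep learning, in: Proceedings of the 39th International Conference on Machine Learning, 2022.

[4] H. Attouch, J. Bolte, B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, Math. Programming 137 (2013) 91–129.

[5] M. Benaïm, M.W. Hirsch, Asymptotic pseudotrajectories and chain recurrent flows, with applications, J. Dynam. Differential Equations 8 (1996) 141–176.

[6] I. Ben Gharbia, J.C. Gilbert, Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix, Math. Programming 134 (2012) 349–364.

[7] J. Bolte, C.W. Combettes, E. Pauwels, The iterates of the Frank–Wolfe algorithm may not converge, Math. Oper. Res. 49 (2024).

[8] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Math. Programming 195 (2022) 553–603.

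[9] J.-S. Chen, S. Pan, A descent method for a reformulation of the second-order cone complementarity problem, J. Comput. Appl. Math. 213 (2008) 547–558.

[10] J.-S. Chen, S. Pan, A family of NCP functions and a descent method for the nonlinear complementarity problem, Comput. Optim. Appl. 40 (2008) 389–404.

[11] J.-S. Chen, P. Tseng, An unconstrained smooth minimization reformulation of the second-order cone complementarity problem, Math. Programming 104 (2005) 293–327.

[12] A. Fischer, A special Newton-type optimization method, Optimization 24 (1992) 269–284.

[13] C. Geiger, C. Kanzow, On the resolution of monotone complementarity problems, Comput. Optim. Appl. 5 (1996) 155–173.

[14] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986) 707–716.

[15] C. Kanzow, H. Kleinmichel, A new class of semismooth Newton-type methods for nonlinear complementarity problems, Comput. Optim. Appl. 11 (1998) 227–251.

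[16] G.S. Katzenberger, Solutions of a stochastic differential equation forced onto a manifold by a large drift, Ann. Probab. 19 (1991) 1587–1628.

[17] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody 12 (1976) 747–756.

[18] H.J. Kushner, Approximation and Weak Convergence Methods for Random Processes, MIT Press, Cambridge, MA, 1984.

[19] M. Leshno, V.Ya. Lin, A. Pinkus, S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, Neural Networks 6 (1993) 861–867.

[20] Z.-Q. Luo, P. Tseng, A new class of merit functions for the nonlinear complementarity problem, in: M.C. Ferris, J.-S. Pang (Eds.), Complementarity and Variational Problems: State of the Art, SIAM, Philadelphia, 1997, pp. 204–225.

[21] P.W. Michor, C. Vizman, n-transitivity of certain diffeomorphism groups, Acta Math. Univ. Comenian. 63 (1994) 221–225.

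[22] H.-D. Qi, Y.-Z. Zhang, A globally derivative-free descent method for nonlinear complementarity problems, J. Comput. Math. 18 (2000).

[23] J.A. Sanders, F. Verhulst, J. Murdock, Averaging Methods in Nonlinear Dynamical Systems, second ed., Springer, New York, 2007.

[24] K. Yamada, N. Yamashita, M. Fukushima, A new derivative-free descent method for the nonlinear complementarity problem, Technical Report 98013, Department of Applied Mathematics and Physics, Kyoto University, 1998.

[25] N. Yamashita, M. Fukushima, A new merit function and a descent method for semidefinite complementarity problems, in: M. Fukushima, L. Qi (Eds.), Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, Boston, 1999, pp. 405–420.
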